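# On the Price of Hard Deadlines and Dropped Updates for the Age of Information in Multicast

Claude

*Autonomous unpublished manuscript*

## Abstract

A server multicasts status updates to $N$ devices. Li, Zhou, and Chen analyzed the age of information (AoI) of the rule that drops an update once $K$ devices have received it or a hard deadline has passed. We determine the order of the largest possible improvement over this rule. Service times are i.i.d. with any distribution bounded away from zero, and the cost is the time average of any symmetric norm of the device ages.

In the worst case over distributions and norms, the best hard-deadline rule loses a factor $\Theta((\log N)^{1/3})$ to the best causal policy that drops interrupted updates. It loses $\Theta((\log N)^{1/2})$ to the best policy that may resume them. Dropping itself costs $\Theta((\log N)^{1/3})$. All three orders are attained by a weighted sum of the average AoI and the worst-device AoI. For the average AoI under a feasible cap on the time-averaged worst-device AoI, dropping costs $\Theta(\log N)$ in the worst case. In contrast, the unconstrained losses are bounded for every $\ell_p$ norm, and resumption gains nothing under shifted exponential service.

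## I. Introduction

Many Internet of Things (IoT) applications need a large group of devices to hold recent copies of the same status. The freshness of a copy is measured by its *age of information* (AoI), the time since it was generated [1]. A designer may care about both the typical device and the device that is furthest behind.

For a single receiver, much is known about when to interrupt an update. The authors in [2] showed that preemptively serving the newest update is age-optimal under exponential service. For general service times, a fixed cutoff was shown to minimize the average peak AoI in [3], and optimal preemption for the average AoI was studied in [4]. The authors in [5] found that mixing short and long transmissions can beat every constant length without feedback. Their examples gain a few percent for the average AoI and about 20% for an exponential penalty.

For multicast, the authors in [6] analyzed the rule that terminates an update after $K$ acknowledgements (ACKs). Li, Zhou, and Chen added a hard deadline and computed the average AoI under shifted exponential service [7]. They treated random deadlines in [8]. Adaptive preemption of rateless multicast was formulated as a Markov decision process in [9]. All of these multicast schemes abandon an interrupted update. To our knowledge, neither the cost of this restriction nor that of using a single deadline has been determined for general norms of the age vector.

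In this paper, we determine the worst-case order of both costs for i.i.d. service times bounded away from zero. They arise from a conflict between statistically identical devices. Short transmissions keep most devices fresh, but reaching the last few may require a long one. A server that cannot resume must leave every device without newer updates during that long transmission. The main contributions are as follows.

- We lower bound the mean of the $k$ largest ages, for every $k$, under all causal policies, including those that use ACKs and resume updates.
- We prove the worst-case orders $(\log N)^{1/2}$, $(\log N)^{1/3}$, and $\log N$ stated in the abstract, with matching upper and lower bounds. The improving policies in the examples use no ACKs and keep at most two updates.
- For each service distribution, we give one resuming policy that is within $O(\log\log N)$ of optimal for all symmetric norms at once. This order is also tight in the worst case.

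Two ideas come from elsewhere. Comparing all strategies with a repeated fixed cutoff, and sharing time among geometric scales, follow the restart analysis of Luby, Sinclair, and Zuckerman [10]. Controlling all symmetric norms through sums of the largest coordinates is a standard use of majorization [11], [12]. The closest precursor of our two-deadline schedules is [5].

Section II describes the model, and Section III proves the main result. Section IV treats cases with bounded loss, and Section V concludes.

## II. System Model

A server generates updates at will and transmits at most one at a time to $N\ge2$ devices. Let $t_j$ be the generation time of update $j$, and let $w_j(t)$ be the total time spent transmitting it by time $t$. Device $n$ receives it when $w_j(t)$ reaches $T_{n,j}$, and returns an immediate, error-free ACK. Thus devices retain partial receptions, as they can with a rateless code.

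The service times $T_{n,j}$ are finite and i.i.d. with distribution function $F$, and $T_{n,j}\ge c$ for some $c>0$. The age $\Delta_n(t)$ is $t$ minus the largest time stamp received by device $n$, with $\Delta_n(0)=0$.

A policy is causal, knows $F$ and $N$, may randomize and idle, and acts finitely often in bounded time. We compare three nested classes.

- $\Pi_{\rm H}$ contains the **hard-deadline rules** of [7]. Rule $(K,T_{\rm D})$ replaces the current update after $K$ ACKs or after time $T_{\rm D}\in(0,\infty]$, whichever comes first.
- $\Pi_{\rm D}$ contains the **dropping policies**, which never transmit an update after a newer one has been generated.
- $\Pi_{\rm R}$ contains **all policies**, including those that resume earlier updates.

A norm on $\mathbb R^N$ is *symmetric* if it is invariant under permutations and sign changes. For such a norm, define

$$J(\pi)=\limsup_{\mathcal T\to\infty}\frac1{\mathcal T}\int_0^{\mathcal T}\mathbb E\|\Delta(t)\|\,dt,$$

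and let $J_{\rm H}\ge J_{\rm D}\ge J_{\rm R}$ be its infima over the three classes.

Write $S_k(a)$ for the mean of the $k$ largest absolute coordinates of $a$. The norm $S_N$ gives the *average AoI* of [7], and $S_1$ gives the *worst-device AoI*. Ky Fan's dominance theorem [11] states that, for every symmetric norm,

$$S_k(a)\le S_k(b)\ \text{ for all }k\quad\Longrightarrow\quad\|a\|\le\|b\|.\tag{1}$$

Suppose $J(\pi)<\infty$, and let $\Delta^\downarrow$ be the ages in decreasing order. A *profile* $v$ of $\pi$ is a limit point of $\mathcal T^{-1}\int_0^{\mathcal T}\mathbb E\Delta^\downarrow(t)\,dt$ as $\mathcal T\to\infty$. One exists by compactness, and Jensen's inequality gives $J(\pi)\ge\|v\|$. Once a profile is fixed, time averages are taken along its sequence of horizons. We write $A=S_N(v)$ and $M=S_1(v)$.

Let $H(x)=-\ln(1-F(x))\in[0,\infty]$. Define

$$\eta(x)=\sup_{0<w\le x}\frac{H(w)}w,\qquad \tau(z)=\min_{x\ge c}\max\Big\{x,\frac{zx}{H(x)}\Big\},\quad z\ge1,$$

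with $x/0=\infty$ and $x/\infty=0$. Both extrema are attained, because $H$ is upper semicontinuous and vanishes below $c$. Roughly, $\tau(z)$ is the time needed to reach a device with probability $1-e^{-z}$. A minimizer $x_z$ satisfies

$$c\le x_z\le\tau(z),\qquad x_z/H(x_z)\le\tau(z)/z.\tag{2}$$

The function $\tau(z)$ is nondecreasing and $\tau(z)/z$ is nonincreasing, so $\tau$ is continuous. Finally, put

$$Z=1+\ln N,\qquad z_k=1+\ln(N/k)\in[1,Z].$$

## III. Analysis of the Worst-Case Loss

We first bound the profile of an arbitrary policy from below. We then construct policies that approach these bounds and distributions that separate the classes.

### A. Lower Bounds on the Largest Ages

**Proposition 1.** *Fix a policy, an index $k$, and $t\ge u>0$. Call an update recent if it is generated in $(t-u,t]$, and let $\Lambda(s)=\sum_{j\text{ recent}}H(w_j(s))$. If $\sigma\in[t-u,t]$ is a stopping time with $\Lambda(\sigma)\le z_k/2$, then*

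$$\mathbb E\,S_k(\Delta(t))\ge u\big(\tfrac13-\mathbb P(\sigma<t)\big).$$

*Proof.* See Appendix A. ∎

Let $C_x(\mathcal T)$ count the updates with $w_j(\mathcal T)\ge x$, and put $\nu_x=\limsup\mathbb E C_x(\mathcal T)/\mathcal T$.

**Proposition 2.** *Every profile satisfies*

$$S_k(v)\ge\tau(z_k)/6,\tag{3}$$

$$S_k(v)\ge u\big(\tfrac13-u\nu_x\big)\quad\text{whenever }u\,\eta(x)\le z_k/2.\tag{4}$$

*For a dropping policy, moreover,*

$$\nu_x\le 2A/x^2.\tag{5}$$

*Proof.* For (3), take $u=\tau(z_k)/2$. Every $w\le u$ has $H(w)\le z_kw/\tau(z_k)$, by the definition of $\tau$. Recent updates receive total transmission time at most $u$, so $\Lambda(t)\le z_k/2$. Apply Proposition 1 with $\sigma=t$ and average over $t$.

For (4), let $\sigma$ be the earlier of $t$ and the first time that a recent update has been transmitted for time $x$. Then $\Lambda(\sigma)\le u\eta(x)$. Each update is recent for a set of times $t$ of length $u$. Hence $\int_u^{\mathcal T}\mathbb P(\sigma<t)\,dt\le u\,\mathbb EC_x(\mathcal T)$, and Proposition 1 gives (4).

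For (5), consider an update counted by $C_x(\mathcal T)$. No newer update is generated in $(t_j,t_j+x)$, so every age at a time $s$ in this interval is at least $s-t_j$. These intervals are disjoint, and each contributes at least $x^2/2$ to the integral of the mean age. ∎

### B. From Individual Ages to Norms

**Proposition 3.** *Suppose that a policy $\pi'$ satisfies*

$$\mathbb P\big(\Delta_n(t)>B(t)+\phi(y)\big)\le e^{-y}\quad\text{for all }n,\ t,\text{ and }y\ge0.\tag{6}$$

*Here $B\ge0$ is deterministic with time average $\bar B$, and $\phi\ge0$ is continuous, nondecreasing, and concave. Then $\mathbb ES_k(\Delta(t))\le B(t)+4\phi(z_k)$. If a policy $\pi$ has a profile $v$ with $\phi(z_k)\le\rho S_k(v)$ for all $k$, then*

$$J(\pi')\le(\bar B/A+4\rho)\,J(\pi).$$

*Proof.* Fix $t$, and let $E_n$ be the least $y\ge0$ with $\Delta_n(t)\le B(t)+\phi(y)$. Then $\mathbb P(E_n>y)\le e^{-y}$. Thus $Y=N^{-1}\sum_ne^{E_n/2}$ satisfies $Y\ge1$ and $\mathbb EY\le2$.

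By Jensen's inequality, $S_k(E)\le2\ln(NY/k)\le\Gamma z_k$, where $\Gamma=2(1+\ln Y)$ has mean less than $4$. Concavity of $\phi$ now gives, simultaneously for all $k$,

$$S_k(\Delta(t))\le B(t)+\Gamma\phi(z_k).$$

This proves the first claim. Since $S_k(v)\ge A$, the right side is at most $(B(t)/A+\Gamma\rho)S_k(v)$. Apply (1), take expectations, and average over time. ∎

Consider rule $(N,x)$. Each transmission lasts at most $x$, and device $n$ misses update $j$ exactly when $T_{n,j}>x$. The first $r$ updates generated from time $t-(r+1)x$ onward all terminate by $t$. Therefore

$$\mathbb P\big(\Delta_n(t)>(r+1)x\big)\le e^{-rH(x)}.$$

Here and below, a window that reaches before time zero is covered by $\Delta_n(t)\le t$. Taking $r=\lfloor y/H(x)\rfloor+1$ shows that (6) holds with $B=0$ and

$$\phi(y)=2x+yx/H(x).\tag{7}$$

The same holds if ACKs are ignored and every update is sent for exactly time $x$. For $x=x_z$, inequality (2) allows us to use

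$$\phi_z(y)=\tau(z)(2+y/z).\tag{8}$$

### C. Upper Bounds on the Loss

**Proposition 4.** *For every $F$, $N$, and symmetric norm:*

*(a) $J_{\rm H}\le72\,Z^{1/2}J_{\rm R}$.*

*(b) $J_{\rm H}\le96\,Z^{1/3}J_{\rm D}$.*

*(c) $J_{\rm D}\le456\,Z^{1/3}J_{\rm R}$, by a policy with at most two deadlines and no ACKs.*

*(d) A resuming policy without ACKs has cost at most $120(1+\log_2Z)J_{\rm R}$.*

*The policies in (a), (c), and (d) do not depend on the norm.*

*Proof.* See Appendix B. ∎

### D. Distributions That Separate the Classes

For an integer $L\ge4$, let $F_L$ be the equal mixture of the uniform distributions on $[1,2]$ and $[2,2L]$. A transmission of length $2$ reaches each device with probability $1/2$. One of length $2L$ reaches them all.

**Proposition 5.** *Let $F=F_L$.*

*(a) A policy without ACKs that keeps two updates has average AoI at most $10$, and no age ever exceeds $8L$.*

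*(b) A dropping policy without ACKs has average AoI at most $9$, and no age ever exceeds $3L^2$.*

*(c) Every profile of a dropping policy satisfies $M\ge\min\{Z/12,\ L^2/(72A)\}$.*

*(d) If $N$ exceeds an absolute constant, every profile of a hard-deadline rule satisfies $M\ge Z/12$ or $A\ge L/5$.*

*Proof.* See Appendix C. ∎

### E. Worst-Case Loss

**Theorem 1.** *In the model of Section II, the following hold as $N\to\infty$.*

*(a) With suprema over all $F$ and all symmetric norms,*

$$\sup\frac{J_{\rm H}}{J_{\rm R}}=\Theta\big((\log N)^{1/2}\big),\quad \sup\frac{J_{\rm H}}{J_{\rm D}}=\Theta\big((\log N)^{1/3}\big),\quad \sup\frac{J_{\rm D}}{J_{\rm R}}=\Theta\big((\log N)^{1/3}\big).$$

*(b) For ${\rm X}\in\{{\rm H},{\rm D},{\rm R}\}$, let $V_{\rm X}(d)$ be the infimum of the average AoI over policies in $\Pi_{\rm X}$ whose worst-device AoI is at most $d$. For ${\rm X}\in\{{\rm H},{\rm D}\}$, with the supremum over all $(F,d)$ for which $\Pi_{\rm X}$ contains such a policy,*

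$$\sup V_{\rm X}(d)/V_{\rm R}(d)=\Theta(\log N).$$

*(c) If one policy must serve all symmetric norms, then*

$$\sup_F\ \inf_{\pi\in\Pi_{\rm R}}\ \sup_{\|\cdot\|}\ J(\pi)/J_{\rm R}=\Theta(\log\log N).$$

*Proof.* (a) Proposition 4 gives the upper bounds. For the lower bounds, use $F_L$ and the norm $S_N+\beta S_1$, for which $J(\pi)\ge A+\beta M$. Since $A+\beta L^2/(72A)\ge L\sqrt{\beta/18}$, Proposition 5 yields

$$J_{\rm R}\le10+8\beta L,\qquad J_{\rm H}\ge\min\{\beta Z/12,\ L/5\},$$

$$\min\big\{\beta Z/12,\ L\sqrt{\beta/18}\big\}\le J_{\rm D}\le9+3\beta L^2.$$

The following choices give the three separations.

| $L$ | $\beta$ | Larger class | Smaller class |
|---|---|---|---|
| $\lceil Z^{1/2}\rceil$ | $1/L$ | $J_{\rm R}\le18$ | $J_{\rm H}=\Omega(Z^{1/2})$ |
| $\lceil Z^{1/3}\rceil$ | $1/L^2$ | $J_{\rm D}\le12$ | $J_{\rm H}=\Omega(Z^{1/3})$ |
| $\lceil Z^{2/3}\rceil$ | $1/L$ | $J_{\rm R}\le18$ | $J_{\rm D}=\Omega(Z^{1/3})$ |

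(b) The variables in the proof of Proposition 3 satisfy

$$\mathbb E\max_nE_n\le\int_0^\infty\min\{1,Ne^{-y}\}\,dy=Z.\tag{9}$$

By (8), rule $(N,x_1)$ therefore has worst-device AoI at most $3Z\tau(1)$. Compare it with any feasible policy in $\Pi_{\rm X}$, and keep the one with smaller worst-device AoI. That policy is feasible and has average AoI at most $3Z\tau(1)$. By (3), $V_{\rm X}(d)\le18Z\,V_{\rm R}(d)$.

Conversely, use $F_L$ with $L=\lfloor Z/100\rfloor$ and $d=8L<Z/12$. Rule $(N,2L)$ is feasible, because its ages never exceed $4L$. Proposition 5(c) forces $A\ge L/576$ for every feasible dropping policy. Proposition 5(a) gives $V_{\rm R}(d)\le10$.

(c) The upper bound is Proposition 4(d). The lower bound is proved in Appendix D. ∎

## IV. Special Cases and Discussions

The analysis in [7] concerns the $\ell_1$ norm and shifted exponential service. Either restriction alone removes the growth in Theorem 1(a).

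**Proposition 6.** *(a) For every $F$ and every $\ell_p$ norm, $1\le p\le\infty$, we have $J_{\rm H}\le18e\,J_{\rm R}$.*

*(b) For shifted exponential service and every symmetric norm, $J_{\rm H}\le144\,J_{\rm R}$ and $J_{\rm D}=J_{\rm R}$.*

*Proof.* See Appendix E. ∎

Part (b) shows that dropping is exactly lossless in the model of [7], for every $N$. Part (a) shows that one deadline is within a constant factor of optimal for the average AoI, and another is for the worst-device AoI. By Theorem 1, there are distributions for which no dropping policy achieves both, however it uses the ACKs.

The separations are asymptotic, and the distributions used in Theorem 1(a) and (b) depend on $N$. The constants are not optimized. In particular, the bounds do not establish a numerical gain for the small networks simulated in [7].

## V. Conclusions

We determined the worst-case order of the improvement available over multicast with a quorum and a hard deadline, for symmetric age norms and i.i.d. service times bounded away from zero. Better termination decisions can gain $\Theta((\log N)^{1/3})$, and allowing resumption raises this to $\Theta((\log N)^{1/2})$. Under a feasible cap on the worst-device AoI, resumption can reduce the average AoI by a factor $\Theta(\log N)$. Two stored updates suffice in these examples. The worst-case loss of a server limited to two or more stored updates remains open.

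## Appendix

### A. Proof of Proposition 1

Put $y=z_k/2$. Choose $k$ disjoint groups of $g=\lfloor N/k\rfloor$ devices, and fix one group $G$. Let $I_n(s)$ indicate that device $n$ has received no recent update by time $s$. For $t-u\le s\le\sigma$, define

$$Q(s)=\prod_{n\in G}\big(1-I_n(s)e^{\Lambda(s)-y}\big)\in[0,1].$$

This process changes only while a recent update is transmitted. Condition on the history at the start of such a transmission interval, when the update $j$ has accumulated time $w$. The service times of the devices that still lack it are independent, each conditioned to exceed $w$. For those devices, the processes

$$\mathbf 1\{T_{n,j}>w+s\}\,e^{H(w+s)-H(w)}$$

are independent mean-one martingales as long as $H(w+s)$ is finite. Each factor of $Q$ is constant or affine in one of them, and the ACKs of other devices are independent of them. Hence $Q$ is a martingale during the interval.

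Optional stopping on successive intervals, followed by bounded convergence, gives

$$\mathbb EQ(\sigma)=(1-e^{-y})^g\le\exp\big(-1/\sqrt{2e}\big)<\tfrac23.$$

Here we used $\lfloor r\rfloor\ge\sqrt{r/2}$ for $r=N/k\ge1$.

If every device in $G$ has received a recent update by $\sigma$, then $Q(\sigma)=1$. Thus, with probability at least $1/3-\mathbb P(\sigma<t)$, some device in $G$ has age at least $u$ at time $t$. Finally, $S_k(\Delta(t))$ is at least the mean of the $k$ group maxima.

### B. Proof of Proposition 4

Write $\zeta=Z^{1/3}$.

**(a)** The monotonicity properties of $\tau$ give

$$\phi_z(y)\le3\tau(y)\max\{z/y,\ y/z\},\qquad y\ge1.\tag{10}$$

Take $z=Z^{1/2}$. By (3), Proposition 3 applies with $\rho=18Z^{1/2}$.

**(b)** Fix a dropping policy with profile $v$. Put $x_0=6\zeta A$ and $\eta_0=\eta(x_0)$. By (3), $x_0\ge\tau(1)\ge x_1$, so (2) gives $1/\eta_0\le\tau(1)\le6A$. Choose $x\le x_0$ with $H(x)/x=\eta_0$. By (7), rule $(N,x)$ has

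$$\phi(z_k)\le12\zeta A+z_k/\eta_0.$$

We claim that the last term is at most $12\zeta S_k(v)$. This is immediate if $\eta_0=\infty$. Otherwise, take $u=z_k/(2\zeta\eta_0)\le3\zeta^2A$. Then $u\eta_0\le z_k/2$, and (5) gives

$$u\nu_{x_0}\le3\zeta^2A\cdot\frac{2A}{36\zeta^2A^2}=\frac16.$$

By (4), $S_k(v)\ge u/6$, which is the claim. Since $A\le S_k(v)$, Proposition 3 applies with $\rho=24\zeta$.

**(c)** Rescale time so that $\tau(1)=1$. There are three cases.

*Case 1: $\tau(\zeta^2)\le\zeta$.* Use the single deadline $x_{\zeta^2}$. For $1\le y\le\zeta^2$, we have $\phi_{\zeta^2}(y)\le3\zeta\le3\zeta\tau(y)$. For $\zeta^2\le y\le Z$, inequality (10) also gives $\phi_{\zeta^2}(y)\le3\zeta\tau(y)$.

*Case 2: $\tau(\zeta^3)\ge\zeta^2$.* Then $\tau(y)\ge y/\zeta$ on $[1,Z]$. The single deadline $x_1$ gives $\phi_1(y)\le3y\le3\zeta\tau(y)$.

In both cases, (3) and Proposition 3 give the factor $72\zeta$.

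*Case 3: neither inequality holds.* By continuity, there is $z^*\in(\zeta^2,\zeta^3)$ such that

$$b:=\tau(z^*)=z^*/\zeta\in(\zeta,\zeta^2).$$

A *$z$-block* consists of $\lceil\tau(z)/x_z\rceil$ fresh updates, each sent for time $x_z$, padded with idle time to length $2\tau(z)$. By (2), a device misses the whole block with probability at most $e^{-z}$.

Repeat one $z^*$-block, called long, followed by $\lceil b^2/\zeta\rceil$ $1$-blocks, called short. A long block lasts $2b$, and each run of short blocks lasts at least $2b$. The period $P$ satisfies

$$2b^2/\zeta\le P\le6b^2/\zeta.$$

Let $B(t)=2b$ during the first $4b$ time units of each period, and $B(t)=0$ otherwise. Then $\bar B=8b^2/P\le4\zeta$.

Put $r=\lfloor y\rfloor+1$. Look backward from $t$ until $2(r+1)$ units of short-block time have been passed. This window contains at least $r$ complete short blocks. Charge each long block met on the way to the short run traversed just before it. That run has length at least $2b$, except possibly for the first long block, which is then covered by $B(t)$. So the window has length at most $B(t)+4(r+1)\le B(t)+4y+8$.

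Also, any window of length $P(2+y/z^*)$ contains at least $y/z^*$ complete long blocks. Hence (6) holds with

$$\phi(y)=\min\{4y+8,\ P(2+y/z^*)\}.$$

For $1\le y\le z^*$, we have $\tau(y)\ge y/\zeta$, so $\phi(y)\le12\zeta\tau(y)$. For $z^*\le y\le Z$,

$$\phi(y)\le\frac{3Py}{z^*}\le\frac{18b^2}{\zeta}\cdot\frac{\zeta^3}{b\zeta}=18\zeta b\le18\zeta\tau(y).$$

By (3), we may take $\rho=108\zeta$, and $A\ge1/6$. Proposition 3 gives the factor $24\zeta+432\zeta=456\zeta$.

**(d)** Run $q=\lfloor\log_2Z\rfloor+1$ streams in round robin, with turns of length $c$. Stream $i\in\{0,\dots,q-1\}$ gives each of its updates total transmission time $x_{2^i}$. It generates each update when it first transmits it.

Any interval of length $q(\ell+c)$ gives every stream at least $\ell$ units of time. The argument for (7) therefore proves (6) with $B=0$ and

$$\phi(y)=q\big(c+\min_i\phi_{2^i}(y)\big).$$

For $y\in[1,Z]$, choosing $2^i\le y<2^{i+1}$ shows that $\phi(y)\le5q\tau(y)$. Apply Proposition 3 with $\rho=30q$.

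### C. Proof of Proposition 5

**(a)** Use frames of length $4$. The first half of each frame carries a fresh update. The second half carries a persistent update, which is replaced every $L$ frames. Each persistent update is transmitted for time $2L$ and reaches every device. Hence no age exceeds $8L$.

At any time $t\ge2$, the latest completed first-half update is at most $6$ time units old. The number of consecutive first-half updates that a device has missed has mean at most $1$, and each miss adds $4$. Thus the expected age is at most $10$.

**(b)** Repeat one update of length $2L$ followed by $L^2$ updates of length $2$. No age exceeds $2L^2+4L\le3L^2$.

Let $a_i$ be the expected age after $i$ short updates of a period. Then $a_0=2L$ and $a_{i+1}=2+a_i/2$, so $a_i\le4+2L\,2^{-i}$. The expected area under the age curve in one period is at most

$$\sum_{i<L^2}(2a_i+2)+2L(a_{L^2}+L)\le12L^2+18L.$$

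Dividing by the period $2L^2+2L$ gives at most $9$.

**(c)** We have $F(1)=0$, $F(2)=1/2$, and $F(L)<3/4$. Therefore $\eta(L)\le\ln2<1$, and (4) with $k=1$ gives

$$M\ge u\big(\tfrac13-u\nu_L\big),\qquad 0<u\le Z/2.\tag{11}$$

Take $u=\min\{Z/2,\ L^2/(12A)\}$. By (5), $u\nu_L\le1/6$, so $M\ge u/6$.

**(d)** Let $\alpha$ be the midpoint of $F(L/2)$ and $F(L)$, which differ by more than $1/8$. Under rule $(K,T_{\rm D})$, the transmission lengths are i.i.d. copies of a bounded variable $X$.

If $T_{\rm D}<L$, then $\nu_L=0$. If $T_{\rm D}\ge L$ and $K\le\alpha N$, Hoeffding's inequality gives $\mathbb P(X\ge L)\le e^{-N/128}$. Since then $X\ge1$, we obtain $\nu_L\le e^{-N/128}$. In both cases, (11) with $u=Z/2$ gives $M\ge Z/12$ for large $N$.

If $T_{\rm D}\ge L$ and $K>\alpha N$, Hoeffding's inequality gives $\mathbb P(X<L/2)\le e^{-N/128}$. Every age is at least the time since the latest generation. By the renewal-reward theorem, for large $N$,

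$$A\ge\frac{\mathbb EX^2}{2\,\mathbb EX}\ge\frac{\mathbb EX}2\ge\frac L5.$$

### D. Proof of the Lower Bound in Theorem 1(c)

Take the shifted Rayleigh distribution, with $H(x)=(x-1)^2$ for $x\ge1$. Choosing $x=1+\sqrt z$ shows that $\tau(z)\le2\sqrt z$. By Proposition 3 and (8) with $z=z_k$, the optimal cost for the norm $S_k$ is at most $24\sqrt{z_k}$.

Suppose that one policy is within a factor $\rho$ of optimal for every $S_k$, and fix a profile $v$. For each integer $0\le i\le\log_4Z$, put $k=\lfloor Ne^{1-4^i}\rfloor\ge1$. Then $4^i\le z_k\le2\cdot4^i$, so $S_k(v)\le34\rho\,2^i$.

Apply Proposition 1 with $u=204\rho\,2^i$. Let $\sigma$ be the earlier of $t$ and the first time that the continuous process $\Lambda$ reaches $z_k/2$. Since $S_k(v)\le u/6$, the time average of $\mathbb P(\Lambda(t)\ge4^i/2)$ has lower limit at least $1/6$. On this event, $H(w)\le w^2$ implies

$$\sum_{j\text{ recent}}\min\{w_j(t)^2/4^i,\ 1\}\ge\tfrac12.$$

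Write $W_j=w_j(\mathcal T)$. Each update is recent for time $u$, so integrating over $t$ gives

$$\frac1{12}\le204\rho\,\liminf\frac1{\mathcal T}\,\mathbb E\sum_j\min\{W_j^2/2^i,\ 2^i\}.$$

Now sum over $i$. Two geometric series give $\sum_i\min\{W^2/2^i,2^i\}\le4W$, and $\sum_jW_j\le\mathcal T$. Hence $(\log_4Z)/12\le816\rho$, so $\rho=\Omega(\log\log N)$.

### E. Proof of Proposition 6

**(a)** Normalize the norm so that the all-ones vector has norm one, and put $z=\min\{p,Z\}$. The variables in the proof of Proposition 3 satisfy $\mathbb EE_n^p\le p^p$ for finite $p$. Together with (9), this gives $\mathbb E\|E\|\le z$. By (8), rule $(N,x_z)$ has cost at most $3\tau(z)$.

For $k=\lfloor Ne^{1-z}\rfloor$, we have $z_k\ge z$ and $k/N\ge e^{-z}$. By (3), every profile satisfies $\|v\|\ge(k/N)^{1/p}S_k(v)\ge\tau(z)/(6e)$.

**(b)** Let the shift be $c$ and the rate be $\lambda_s$. Then $\tau(y)\ge\max\{c,y/\lambda_s\}$. By (7), rule $(N,2c)$ has $\phi(y)=4c+2y/\lambda_s\le6\tau(y)$ for $y\ge1$. Proposition 3 and (3) give the factor $144$.

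To prove $J_{\rm D}=J_{\rm R}$, fix any policy $\pi$. Call an update *mature* once it has been transmitted for time $c$. By memorylessness, receptions can be generated by independent Poisson clocks of rate $\lambda_s$, one per device, that run only while a mature update is transmitted. A tick delivers that update if the device lacks it.

We construct a dropping policy that simulates $\pi$, with simulated time $s$ and real time $r$.

1. While $\pi$ idles or sends an immature update, advance $s$ without advancing $r$. No ACK can occur, so no observation is needed.
2. When an update $j$ newer than all mature updates becomes mature, idle until real time $\max\{r,t_j\}$. Then generate a fresh update and send it for time $c$, keeping $s$ fixed.
3. While $\pi$ sends a mature update, advance both times and send the current real update. The first tick of each device since the latest step 2 is its real ACK. Later ticks are drawn privately.

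If the simulation stays in step 1 forever, the real server idles. The simulated system has the law of the system under $\pi$.

Let $h$ be the total simulated transmission time of updates newer than all mature ones. We claim that $r\le s-h$ throughout. Steps 1 and 3 preserve this inequality. At step 2, let $h'$ be the time spent on updates newer than $j$. Then $h\ge c+h'$ and $s-t_j\ge c+h'$. Hence $\max\{r,t_j\}+c\le s-h'$, which proves the claim.

Whenever a simulated device receives an update at time $s$, the real device therefore holds one with at least as large a time stamp by time $r\le s$. So every real age is at most the corresponding simulated age, at all times. By (1), $J_{\rm D}\le J(\pi)$.
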